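\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,bm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Validity of Two-stage Inference for Sample Local Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When some participants in a randomized experiment do not take the treatment assigned to them, a natural target is the average effect among the compliers in the sample. Zhong, Johansson and Zhang proposed reporting the Wald interval for this effect if a first-stage test rejects, and the Fieller--Anderson--Rubin set otherwise. Their main theorem states that the resulting set is asymptotically conservative and improves on the length of the Fieller--Anderson--Rubin set. We give a short proof under slightly weaker conditions. Coverage follows from one triangle inequality and the classical limit theory for a difference in means, with no distinction between weak and strong instruments. The length comparison follows by dropping one term from a quadratic inequality. We also prove the versions for rerandomization and regression adjustment, under a non-degeneracy hypothesis that we show cannot be omitted.
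\end{abstract}

\section{Introduction}

Under non-compliance, the local average treatment effect (LATE) is a ratio of two intention-to-treat effects \citep{air}. Its denominator is the fraction of compliers, which may be small. The Wald interval can then undercover. The confidence set of \citet{fieller} and \citet{ar}, called the FAR set, avoids this problem at the price of greater length.

For the LATE of the experimental units themselves, sets of FAR type have been studied by \citet{ld17}, \citet{kang} and \citet{aronow}. \citet{zjz}, henceforth ZJZ, let a first-stage test choose between the Wald interval and the FAR set. Their main result (their Theorem 3) gives the coverage and length properties of this procedure under complete randomization. Its proof passes through consistency of the estimated fraction of compliers, asymptotic normality of the Wald estimator, and a term-by-term bound on the plug-in variance estimator. It then treats small and large fractions of compliers separately, and compares lengths using Fieller's formula for the endpoints.

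We prove the theorem without any of these steps. The Wald interval is reported only when the \emph{observed} denominator is bounded away from zero. The standard error of that denominator is $O(n^{-1/2})$ for \emph{every} assignment, because treatment is binary. By the triangle inequality, the reported set therefore always contains a FAR set whose critical value tends to the nominal one. What remains is the coverage of Neyman's interval for a single outcome, which we derive from the central limit theorem of \citet{hajek} and Chebyshev's inequality. A variant of the argument treats rerandomization and regression adjustment (Theorems 6 and 9 of ZJZ) together.

The ingredients have precedents. \citet{lee} give an exact identity linking the Wald, Anderson--Rubin and first-stage statistics, and our triangle inequality amounts to bounding the correlation in that identity by one. \citet{iandrews} controls the coverage of two-step procedures through a robust set contained in whichever set is reported. \citet{ac} switch between robust and standard inference at a diverging threshold. That the FAR set is longer than the Wald interval is also noted by \citet{ak}. For outcomes that involve no estimated parameter, the limit theory is that of \citet{lin}, \citet{ld17,ld20} and \citet{ldr}, and we rederive what we need along their lines. Our contribution is the shorter route to the theorems of ZJZ.

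Sections 2 and 3 describe the estimand and the designs. Section 4 states the main theorem, Sections 5 and 6 state its two extensions, and Section 7 closes with some remarks. The Supplementary Materials, which follow the references, contain all proofs.

\section{The Sample LATE}

There are $n$ units and no interference. If unit $i$ is assigned to arm $z\in\{0,1\}$, it receives treatment $W_i(z)\in\{0,1\}$ and has outcome $Y_i(z)$. These numbers are fixed. The assignments $Z_i$ are random, and we observe $W_i=W_i(Z_i)$ and $Y_i=Y_i(Z_i)$.

\begin{assumption}\label{assu}
$W_i(1)\geq W_i(0)$ for every $i$, with strict inequality for at least one $i$.
\end{assumption}

Let $\tau_Y$ and $\tau_W$ be the averages of $Y_i(1)-Y_i(0)$ and $W_i(1)-W_i(0)$ over the $n$ units. Then $\tau_W>0$, and the sample LATE is $\tau=\tau_Y/\tau_W$. Under the exclusion restriction, $\tau$ is the average effect among compliers. Put
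\[
A_i(z)=Y_i(z)-\tau W_i(z),\qquad A_i=A_i(Z_i).
\]
By the definition of $\tau$, the population means $\overline A(1)$ and $\overline A(0)$ are equal.

\section{Experimental Designs}

Complete randomization (CRE) draws a uniformly random set of $n_1$ units for arm 1 and leaves $n_0=n-n_1$ units in arm 0. We take $n_1,n_0\geq2$. For an observed variable $Q=(Q_1,\ldots,Q_n)$, let $\overline Q_z$ be its mean in arm $z$, and let $\widehat\tau_Q=\overline Q_1-\overline Q_0$.

Suppose that the units have fixed covariates $\bm x_i\in\mathbb R^K$ with mean zero and covariance matrix $\mathbb S_{\bm{xx}}$. Mahalanobis rerandomization \citep[ReM;][]{mr} is CRE conditioned on $\|\bm D\|^2\leq a$, where
\[
\bm D=\sqrt{n_1n_0/n}\;\mathbb S_{\bm{xx}}^{-1/2}\,\widehat\tau_{\bm x}.
\]
Both $K$ and $a\in(0,\infty]$ are fixed, and $a=\infty$ gives CRE.

\section{Inference under CRE without Regression Adjustment}

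We write $\mathbb S$ for population variances and covariances (divisor $n-1$), and $S$ for their sample versions in arm $z$ (divisor $n_z-1$). For an observed variable $Q$, let
\[
V_Q=S^2_{Q(1)}/n_1+S^2_{Q(0)}/n_0 .
\]
The map $Q\mapsto\sqrt{V_Q}$ is a seminorm, since it is a weighted Euclidean norm of $Q$ after centering within arms. A binary variable has $S^2_{W(z)}\leq n_z/\{4(n_z-1)\}$, so for every assignment
\begin{equation}\label{binary}
V_W\leq v_n^2,\qquad\text{where } v_n=\left\{\frac1{4(n_1-1)}+\frac1{4(n_0-1)}\right\}^{1/2}.
\end{equation}
For fixed potential outcomes $F_i(1),F_i(0)$, let
\[
\mathbb V_F^+=\mathbb S^2_{F(1)}/n_1+\mathbb S^2_{F(0)}/n_0,\qquad
\mathbb V_F=\mathbb V_F^+-\mathbb S^2_{F(1)-F(0)}/n .
\]

\begin{condition}\label{c1}
As $n\to\infty$, $n_1/n$ converges to a number in $(0,1)$, $\mathbb V_A>0$, and $\max_{i,z}\{A_i(z)-\overline A(z)\}^2=o(n^2\mathbb V_A)$.
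\end{condition}

This is Condition 2 of ZJZ without their requirement that $n\mathbb V_A$ be bounded.

\subsection{The Wald Method and the FAR Confidence Set}

Fix $\alpha\in(0,1)$, and let $z_\xi$ be the upper $\xi$ quantile of $N(0,1)$. With $\widehat\tau_{Wald}=\widehat\tau_Y/\widehat\tau_W$ and $\widehat A=Y-\widehat\tau_{Wald}W$, the Wald interval and the FAR set are
\begin{equation}\label{sets}
\widehat\tau_{Wald}\pm z_{\alpha/2}\sqrt{V_{\widehat A}}\big/|\widehat\tau_W|
\qquad\text{and}\qquad
\left\{t:(\widehat\tau_Y-t\widehat\tau_W)^2\leq z_{\alpha/2}^2V_{Y-tW}\right\}.
\end{equation}
The length of a set is its Lebesgue measure, which may be infinite.

\subsection{The Two-stage Procedure}

Fix $p_+,\gamma\in(0,1)$. The first-stage test rejects the hypothesis $\tau_W\leq p_+$ when
\begin{equation}\label{test}
\widehat\tau_W>p_++z_\gamma\sqrt{V_W}.
\end{equation}
The set $\widehat I_{CRE}$ is the Wald interval if the test rejects, and the FAR set otherwise. Here and below, an assignment with a zero denominator has no Wald interval and counts as a non-rejection. This convention matters only if $\gamma>1/2$.

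The following is the main theorem of ZJZ. It places no lower bound on $\tau_W$ beyond positivity.

\begin{theorem}\label{main}
Suppose that Assumption \ref{assu} and Condition \ref{c1} hold and that the design is CRE.\\
(i) (Asymptotic Conservativeness) $\liminf_{n\to\infty}\Pr(\tau\in\widehat I_{CRE})\geq1-\alpha$.\\
(ii) (Efficiency) For every assignment, $\widehat I_{CRE}$ either equals the FAR set or is strictly shorter.
\end{theorem}

Equality in (ii) must be allowed even when the test rejects. Under full compliance, for example, the two sets in \eqref{sets} coincide.

\section{Inference under ReM without Regression Adjustment}

The next condition is Condition 3 of ZJZ.

\begin{condition}\label{c2}
As $n\to\infty$, for $z=0,1$: (1) $n_1/n$ converges to a number in $(0,1)$; (2) $\mathbb S^2_{A(z)}$, $\mathbb S^2_{A(1)-A(0)}$ and $\mathbb S_{A(z),\bm x}$ converge, and $\mathbb S_{\bm{xx}}$ converges to an invertible matrix; (3) $\max_i\{A_i(z)-\overline A(z)\}^2=o(n)$ and $\max_i\|\bm x_i\|^2=o(n)$.
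\end{condition}

Let $\bm\beta_z=\mathbb S_{\bm{xx}}^{-1}\mathbb S_{A(z),\bm x}$. Split $A_i(z)-\overline A(z)$ into the projection $P_i(z)=\bm\beta_z^\top\bm x_i$ and a residual $E_i(z)$, which has mean zero and is uncorrelated with $\bm x_i$ in the population. Then $\mathbb V_A=\mathbb V_P+\mathbb V_E$, and under Condition \ref{c2} the limits
\[
\kappa^2=\lim n\mathbb V_P,\qquad \sigma^2=\lim n\mathbb V_E,\qquad \omega^2=\lim n\mathbb V_E^+
\]
exist. We take $\kappa\geq0$ and $0\leq\sigma\leq\omega$.

\subsection{The Wald Method and the FAR Confidence Set}

Let $S^2_{Q(z)|\bm x}=\bm S_{Q(z),\bm x}^\top\bm S_{\bm{xx},z}^{-1}\bm S_{Q(z),\bm x}$ and $\bm\Delta_Q=\bm S_{Q(1),\bm x}-\bm S_{Q(0),\bm x}$. Define
\[
V_Q^{ReM}=V_Q-\frac{\bm\Delta_Q^\top\mathbb S_{\bm{xx}}^{-1}\bm\Delta_Q}{n},\qquad
V_Q^{res}=\sum_{z=0,1}\frac{S^2_{Q(z)}-S^2_{Q(z)|\bm x}}{n_z},\qquad
V_{Q|\bm x}=V_Q^{ReM}-V_Q^{res}.
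\]
Let $R_Q^2$ be $V_{Q|\bm x}/V_Q^{ReM}$ truncated to $[0,1]$. Any value in $[0,1]$ may be used if the denominator vanishes.

Let $\bm N\sim N(\bm0,\bm I_K)$. Let $L$ have the law of its first coordinate given $\|\bm N\|^2\leq a$, and let $\varepsilon\sim N(0,1)$ be independent of both. Write $\lambda_\xi(\rho)$ for the upper $\xi$ quantile of $\sqrt{1-\rho}\,\varepsilon+\sqrt\rho\,L$. This law is symmetric, has no atoms, has an interval as its support, and is weakly continuous in $\rho$. Hence $\lambda_\xi$ is continuous on $[0,1]$ for each $\xi\in(0,1)$, and $\lambda_{\alpha/2}>0$. We also use the published fact that $\lambda_{\alpha/2}(\rho)$ is non-increasing in $\rho$ \citep[Theorem 2 and Lemma A4]{ldr}.

Put
\begin{equation}\label{margin}
c(Q)=\lambda_{\alpha/2}(R_Q^2)\sqrt{\max(V_Q^{ReM},0)},\qquad R_*^2=\inf_tR^2_{Y-tW}.
\end{equation}
The Wald interval and the FAR set of ZJZ are now
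\begin{equation}\label{setsrem}
\widehat\tau_{Wald}\pm c(\widehat A)/|\widehat\tau_W|
\qquad\text{and}\qquad
\left\{t:(\widehat\tau_Y-t\widehat\tau_W)^2\leq\lambda^2_{\alpha/2}(R_*^2)V^{ReM}_{Y-tW}\right\}.
\end{equation}

\subsection{The Two-stage Procedure}\label{sec:rem}

The test rejects when $V_W^{ReM}\geq0$ and $\widehat\tau_W>p_++\lambda_\gamma(R_W^2)\sqrt{V_W^{ReM}}$. The set $\widehat I_{ReM}$ is the first set in \eqref{setsrem} on rejection and the second otherwise.

In this section and the next, a procedure may be undefined because some $\bm S_{\bm{xx},z}$ is singular or some leverage equals one. The proof of Lemma \ref{limits} shows that this has probability tending to zero. Statements about length refer to the remaining assignments.

\begin{theorem}\label{rem}
Suppose that Assumption \ref{assu} and Condition \ref{c2} hold, that $\omega^2+\kappa^2>0$, and that the design is ReM.\\
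(i) (Asymptotic Conservativeness) $\liminf_{n\to\infty}\Pr(\tau\in\widehat I_{ReM})\geq1-\alpha$.\\
(ii) (Efficiency) $\widehat I_{ReM}$ is never longer than the FAR set in \eqref{setsrem}. It is strictly shorter unless the two sets coincide or $V^{ReM}_{\widehat A}<0$.
\end{theorem}

The hypothesis $\omega^2+\kappa^2>0$ follows from $\lim n\mathbb V_A>0$, which ZJZ use in their proofs but do not list in their Theorem 6. It cannot be deleted. Take $n_1=n_0$, $x_i=(-1)^i$, $W_i(z)=z$, $Y_i(0)=0$ and $Y_i(1)=1\{i=1\}$. Then $\tau=1/n$, and Condition \ref{c2} holds with $\omega=\kappa=0$. Exchanging the arms preserves $\|\bm D\|$, so $\Pr(Z_1=0)=1/2$. On that event every observed outcome is zero, both sets in \eqref{setsrem} equal $\{0\}$, and $\tau$ is not covered.

\section{Inference with Regression Adjustment}

Regress $Q_i$ on $1$, $Z_i$, $\bm x_i$ and $Z_i\bm x_i$ by least squares, as in \citet{lin}. Write the coefficient of $Z_i$ as $\widehat\tau_{Q|\bm x}=\sum_i\ell_iQ_i$, the residuals as $e_i(Q)$, and the leverages as $h_i$. Neither $\ell_i$ nor $h_i$ depends on $Q$. The sandwich variance estimators of this coefficient are
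\begin{equation}\label{sandwich}
V_Q^\dagger=\sum_{i=1}^n\frac{\ell_i^2\,e_i(Q)^2}{(1-h_i)^j},
\end{equation}
with $j=0,1,2$ for $\dagger=EHW,HC2,HC3$. The two-stage set $\widehat I^\dagger_{Reg}$ is obtained from \eqref{sets} and \eqref{test} by replacing every $\widehat\tau_Q$ with $\widehat\tau_{Q|\bm x}$ and every $V_Q$ with $V_Q^\dagger$. The replacement also applies to the definitions of $\widehat\tau_{Wald}$ and $\widehat A$.

\begin{theorem}\label{reg}
Suppose that Assumption \ref{assu} and Condition \ref{c2} hold, that $\omega>0$, and that the design is CRE or ReM. Let $\dagger\in\{EHW,HC2,HC3\}$.\\
(i) (Asymptotic Conservativeness) $\liminf_{n\to\infty}\Pr(\tau\in\widehat I^\dagger_{Reg})\geq1-\alpha$.\\
(ii) (Efficiency) $\widehat I^\dagger_{Reg}$ either equals the regression-adjusted FAR set or is strictly shorter.
\end{theorem}

The hypothesis $\omega>0$ holds whenever the limit law $N(0,\sigma^2)$ of $\sqrt n\,\widehat\tau_{A|\bm x}$ is non-degenerate. It is not listed in Theorem 9 of ZJZ, but the example in Section \ref{sec:rem} defeats $\widehat I^\dagger_{Reg}$ as well. Adding $x_i$ to both potential outcomes in that example leaves $\widehat I^\dagger_{Reg}$ unchanged, so $\kappa>0$ would not suffice.

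\section{Discussion}

Under full compliance, Theorem \ref{main}(i) is the statement that Neyman's interval is asymptotically conservative. Any proof must contain that statement, and ours adds to it only the triangle inequality.

The proof also gives a little more than the theorem. It uses Assumption \ref{assu} only to ensure $\tau_W\neq0$. It does not use the level of the first-stage test. It applies unchanged when $p_+$ depends on $n$, provided that $\sqrt n\,p_+\to\infty$. The guarantee is still asymptotic, and the quantity $\delta_n$ in the proof is small only when $\sqrt n\,p_+$ is large.

\newpage
\appendix
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}

\section{Lemmas and Their Proofs}

We use the central limit theorem for simple random sampling \citep{hajek}, stated as Theorem 1 in \citet{ld17}. If fixed numbers $u_1,\ldots,u_n$ sum to zero, then under CRE $\sum_iZ_iu_i$ has mean zero and variance $s^2=n_1n_0\mathbb S_u^2/n$. The theorem says that $\sum_iZ_iu_i/s\stackrel d\to N(0,1)$ whenever $\max_iu_i^2/s^2\to0$.

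The first lemma collects two standard sampling facts \citep[cf.][]{ld17}.

\begin{lemma}\label{sampling}
Let the design be CRE, with $n_1/n$ converging to a number in $(0,1)$. Let the arrays below be fixed and have mean zero.\\
(a) $\widehat\tau_F$ has mean zero and variance $\mathbb V_F$. If $\max_{i,z}F_i(z)^2/(n^2\mathbb V_F)\to0$, then $\widehat\tau_F/\sqrt{\mathbb V_F}\stackrel d\to N(0,1)$.\\
(b) If $\sum_i(f_i^2+g_i^2)=O(n)$ and $\max_ig_i^2=o(n)$, then the sample covariance of $f$ and $g$ in either arm differs from their population covariance by $o_p(1)$.
\end{lemma}
\noindent\textbf{Proof.} (a) We have $\widehat\tau_F=\sum_iZ_iu_i$ with $u_i=F_i(1)/n_1+F_i(0)/n_0$. Expanding the square gives $n_1n_0\mathbb S_u^2/n=\mathbb V_F$, and H\'ajek's theorem applies.

(b) The mean of any fixed array $b$ in arm $z$ is unbiased and has variance at most $\sum_ib_i^2/\{n_z(n-1)\}$. For $b_i=f_i$, $g_i$ and $f_ig_i$, the population mean is bounded and $\sum_ib_i^2=o(n^2)$. Apply Chebyshev's inequality to these three arrays. \hfill$\square$

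\medskip
The second lemma gives all the length comparisons.

\begin{lemma}\label{length}
Let $d\neq0$ and $t_0=y/d$. Let $q$ be a polynomial of degree at most two, with a non-negative coefficient of $t^2$ and with $q(t_0)\geq0$. Then $\{t:(y-td)^2\leq q(t)\}$ either equals the interval $t_0\pm\sqrt{q(t_0)}/|d|$ or is strictly longer.
\end{lemma}
\noindent\textbf{Proof.} Put $u=t-t_0$ and $r=\sqrt{q(t_0)}/|d|$. The inequality reads $u^2\leq r^2+bu+gu^2$ for some $b$ and some $g\geq0$. Its solutions include those of $u^2\leq r^2+bu$, which form an interval of length $\sqrt{b^2+4r^2}$. If $b\neq0$, this exceeds $2r$. If $b=0$, the solutions form an interval, possibly the whole line, that contains $[-r,r]$. \hfill$\square$

\medskip
The last lemma concerns covariates and is not used for Theorem \ref{main}.

\begin{lemma}\label{limits}
Under Assumption \ref{assu}, Condition \ref{c2} and ReM with $a\in(0,\infty]$:\\
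(a) $\sqrt n\,\widehat\tau_A\stackrel d\to\sigma\varepsilon+\kappa L$ and $\sqrt n\,\widehat\tau_{A|\bm x}\stackrel d\to\sigma\varepsilon$.\\
(b) If $Q=A-\eta W$ for a random scalar $\eta=o_p(1)$, then $nV_Q^{res}\stackrel p\to\omega^2$ and $nV_{Q|\bm x}\stackrel p\to\kappa^2$.\\
(c) $V_Q^\dagger=\{1+o_p(1)\}V_Q^{res}$, uniformly over all $Q\in\mathbb R^n$.
\end{lemma}
\noindent\textbf{Proof.} (a) Start with CRE. For fixed $s$ and $\bm b$, we have $s\sqrt n\,\widehat\tau_E+\bm b^\top\bm D=\sqrt n\,\widehat\tau_F$, where
\[
F_i(z)=sE_i(z)+n^{-1}\sqrt{n_1n_0}\;\bm b^\top\mathbb S_{\bm{xx}}^{-1/2}\bm x_i .
\]
Here $\max_{i,z}F_i(z)^2=o(n)$, and $n\mathbb V_F\to s^2\sigma^2+\|\bm b\|^2$ because $E(z)$ is uncorrelated with $\bm x$. Apply Lemma \ref{sampling}(a) if this limit is positive, and Chebyshev's inequality if it is zero. By the Cram\'er--Wold device, $(\sqrt n\,\widehat\tau_E,\bm D)\stackrel d\to(\sigma\varepsilon,\bm N)$.

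The event $\|\bm N\|^2\leq a$ has positive probability and a null boundary. Thus the same convergence holds under ReM with $\bm N$ conditioned on this event, and any event whose probability vanishes under CRE also has vanishing probability under ReM. In particular, by Lemma \ref{sampling}(b), under ReM
\begin{equation}\label{cov}
S^2_{A(z)}-\mathbb S^2_{A(z)},\qquad \bm S_{A(z),\bm x}-\mathbb S_{A(z),\bm x},\qquad \bm S_{\bm{xx},z}-\mathbb S_{\bm{xx}}\qquad\text{are }o_p(1).
\end{equation}

Since $\overline{\bm x}_1=(n_0/n)\widehat\tau_{\bm x}$ and $\overline{\bm x}_0=-(n_1/n)\widehat\tau_{\bm x}$, we have $\overline{\bm x}_z=O_p(n^{-1/2})$ and $\sqrt n\,\widehat\tau_P=\bm k_n^\top\bm D$ for a convergent non-random sequence $\bm k_n$. Taking variances under CRE gives $\|\bm k_n\|^2=n\mathbb V_P\to\kappa^2$. The first limit follows from $\widehat\tau_A=\widehat\tau_E+\widehat\tau_P$ and the rotation invariance of the conditioned $\bm N$.

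The interacted regression is a separate regression in each arm, and $\widehat\tau_{A|\bm x}$ is the difference of the two intercepts. By \eqref{cov}, the slopes satisfy $\widehat{\bm\beta}_z-\bm\beta_z=o_p(1)$. The second limit follows from
\[
\widehat\tau_{A|\bm x}=\widehat\tau_E-(\widehat{\bm\beta}_1-\bm\beta_1)^\top\overline{\bm x}_1+(\widehat{\bm\beta}_0-\bm\beta_0)^\top\overline{\bm x}_0=\widehat\tau_E+o_p(n^{-1/2}).
\]

(b) Since $S^2_{W(z)}\leq1/2$, the Cauchy--Schwarz inequality shows that replacing $A$ with $Q$ changes the sample moments in \eqref{cov} by $o_p(1)$. Both $nV_Q^{res}$ and $nV_{Q|\bm x}$ are functions of these moments, $n_1/n$ and $\mathbb S_{\bm{xx}}$, continuous at the limiting values. At the population moments the two functions equal $n\mathbb V_E^+$ and $n\mathbb V_P$.

(c) For unit $i$ in arm $z$, the separate regressions give
\[
(2z-1)\ell_i=\frac1{n_z}-\frac{\overline{\bm x}_z^\top\bm S_{\bm{xx},z}^{-1}(\bm x_i-\overline{\bm x}_z)}{n_z-1},\qquad
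h_i=\frac1{n_z}+\frac{(\bm x_i-\overline{\bm x}_z)^\top\bm S_{\bm{xx},z}^{-1}(\bm x_i-\overline{\bm x}_z)}{n_z-1}.
\]
We know that $\overline{\bm x}_z=O_p(n^{-1/2})$, $\bm S_{\bm{xx},z}^{-1}=O_p(1)$ and $\max_i\|\bm x_i\|=o(\sqrt n)$. Hence $n_z|\ell_i|\stackrel p\to1$ and $h_i\stackrel p\to0$, uniformly in $i$. Now compare \eqref{sandwich} term by term with $V_Q^{res}=\sum_ie_i(Q)^2/\{n_{Z_i}(n_{Z_i}-1)\}$. \hfill$\square$

\section{Proofs of Theorems}

\noindent\textbf{Proof of Theorem \ref{main}.}

\noindent\textbf{Proof of Part (i).} With $v_n$ as in \eqref{binary}, take $n$ so large that $p_+>|z_\gamma|v_n$. Put $\delta_n=z_{\alpha/2}v_n/(p_+-|z_\gamma|v_n)$, so that $\delta_n\to0$. We claim that, for every assignment,
\begin{equation}\label{key}
(1+\delta_n)|\widehat\tau_A|\leq z_{\alpha/2}\sqrt{V_A}\quad\Longrightarrow\quad\tau\in\widehat I_{CRE}.
\end{equation}
The left side puts $\tau$ in the FAR set, so suppose that the test rejects. Then $\widehat\tau_W>p_+-|z_\gamma|v_n$. Since $\widehat\tau_{Wald}-\tau=\widehat\tau_A/\widehat\tau_W$, we have $\widehat A=A-(\widehat\tau_A/\widehat\tau_W)W$. The triangle inequality gives
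\[
z_{\alpha/2}\sqrt{V_{\widehat A}}\;\geq\;z_{\alpha/2}\sqrt{V_A}-\frac{z_{\alpha/2}\sqrt{V_W}}{\widehat\tau_W}\,|\widehat\tau_A|\;\geq\;(1+\delta_n)|\widehat\tau_A|-\delta_n|\widehat\tau_A|\;=\;|\widehat\tau_A|.
\]
Dividing by $\widehat\tau_W$ shows that $\tau$ lies in the Wald interval. This proves \eqref{key}.

Neither the left side of \eqref{key} nor Condition \ref{c1} changes if all the $A_i(z)$ are shifted by one constant or multiplied by one positive constant. In bounding its probability we may therefore assume that $\overline A(1)=\overline A(0)=0$ and $n\mathbb V_A^+=1$. Then $\mathbb S^2_{A(z)}\leq1$, $n\mathbb V_A\leq1$ and $\max_{i,z}A_i(z)^2=o(n)$. Lemma \ref{sampling} gives $\widehat\tau_A/\sqrt{\mathbb V_A}\stackrel d\to N(0,1)$ and $nV_A\stackrel p\to1$. By \eqref{key} and $n\mathbb V_A\leq1$,
\[
\Pr(\tau\in\widehat I_{CRE})\geq\Pr\left\{(1+\delta_n)\frac{|\widehat\tau_A|}{\sqrt{\mathbb V_A}}\leq z_{\alpha/2}\sqrt{nV_A}\right\}\longrightarrow1-\alpha .
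\]

\noindent\textbf{Proof of Part (ii).} If the test does not reject, the sets are equal. If it rejects, apply Lemma \ref{length} with $y=\widehat\tau_Y$, $d=\widehat\tau_W$ and $q(t)=z^2_{\alpha/2}V_{Y-tW}$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorems \ref{rem} and \ref{reg}.}

\noindent\textbf{Proof of Part (i).} For Theorem \ref{rem}, let $\widetilde\tau_Q=\widehat\tau_Q$, let $k=\kappa$, and take $c$ from \eqref{margin}. For Theorem \ref{reg}, let $\widetilde\tau_Q=\widehat\tau_{Q|\bm x}$, $k=0$ and $c(Q)=z_{\alpha/2}(V_Q^\dagger)^{1/2}$. In both cases $\omega^2+k^2>0$, and $\sqrt n\,\widetilde\tau_A\stackrel d\to\sigma\varepsilon+kL$ by Lemma \ref{limits}(a).

Let $\eta=\widetilde\tau_A/\widetilde\tau_W$ if the test rejects, and $\eta=0$ otherwise. The two-stage set covers $\tau$ whenever
\begin{equation}\label{key2}
|\widetilde\tau_A|<c(A-\eta W).
\end{equation}
Indeed, on rejection $A-\eta W=\widehat A$, and \eqref{key2} puts $\tau$ in the Wald interval. Otherwise \eqref{key2} puts $\tau$ in the FAR set; for Theorem \ref{rem} this uses $\lambda_{\alpha/2}(R_A^2)\leq\lambda_{\alpha/2}(R_*^2)$.

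Both $V_W^{ReM}$ and $V_W^{res}$ are at most $V_W\leq v_n^2$, and $\lambda_\gamma$ is bounded. Together with Lemma \ref{limits}(c), this shows that the probability of rejecting with $\widetilde\tau_W\leq p_+/2$ tends to zero. So $|\eta|\leq2|\widetilde\tau_A|/p_+$ with probability tending to one, and $\eta=o_p(1)$. Parts (b) and (c) of Lemma \ref{limits}, with $\lambda_{\alpha/2}(0)=z_{\alpha/2}$, now give
\[
\sqrt n\,c(A-\eta W)\stackrel p\to m(\omega)>0,\qquad\text{where } m(s)=\sqrt{s^2+k^2}\;\lambda_{\alpha/2}\!\left(\frac{k^2}{s^2+k^2}\right).
\]
The lower limit of the probability of \eqref{key2} is thus at least $\Pr\{|\sigma\varepsilon+kL|<m(\omega)\}$. If $\sigma=k=0$, this equals one. Otherwise $m(\sigma)$ is the upper $\alpha/2$ quantile of the continuous symmetric variable $\sigma\varepsilon+kL$. Since $\sigma\leq\omega$ and $\lambda_{\alpha/2}$ is non-increasing, $m(\sigma)\leq m(\omega)$, so the probability is at least $1-\alpha$.

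\noindent\textbf{Proof of Part (ii).} We may suppose that the test rejects, and we use Lemma \ref{length} with $y=\widetilde\tau_Y$ and $d=\widetilde\tau_W$. For Theorem \ref{reg}, take $q(t)=z^2_{\alpha/2}V^\dagger_{Y-tW}$. For Theorem \ref{rem}, if $V^{ReM}_{\widehat A}<0$, the Wald interval has length zero. Otherwise take $q(t)=\lambda^2_{\alpha/2}(R_*^2)V^{ReM}_{Y-tW}$, whose coefficient of $t^2$ is non-negative on rejection. The interval in the lemma contains the Wald interval, because $R_*^2\leq R^2_{\widehat A}$. \hfill$\square$

\end{document}
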